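# Solving the mode-locked random laser on a frequency comb: exact free energy and power condensation

Claude

*Autonomous unpublished manuscript*

## Abstract

The mode-locked 4-phasor model describes a glassy random laser by $N$ complex amplitudes with random four-wave couplings. The couplings are diluted by a frequency selection rule, and the amplitudes are confined by $\sum_k|a_k|^\rho=N$. Exact solutions have so far required dropping the selection rule.

We solve the model for equally spaced frequencies, independent complex Gaussian couplings and every $\rho>2$. At all temperatures the free energy converges to a Parisi-type formula with frequency-dependent order parameters. For $\rho\ge3$ it takes its paramagnetic value at high temperature and not at low temperature. For amplitudes of unit modulus, replica symmetry is broken throughout the low-temperature phase.

The spherical case $\rho=2$ behaves differently. At every fixed temperature the logarithm of the partition function is of order $N\sqrt{\log N}$, and some mode carries a finite fraction of the power. The pseudo-localized phase seen in simulations therefore does not survive the thermodynamic limit.

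## I. Introduction

Gradenigo, Angelini, Leuzzi and Ricci-Tersenghi [1] rederived the free energy of the fully connected spherical $p$-spin model by the cavity method. Their aim was to prepare the solution of its diluted versions, which arise in random lasers. They pointed to two problems: cavity fields become inhomogeneous, and the variables may condense, depending on the dilution and on the global constraint.

In a laser the dilution is deterministic. Four modes interact only if their frequencies match, and on a comb this leaves $O(N^3)$ of the $O(N^4)$ quadruplets. The replica solution [2] applies in the narrow-band limit, where every quadruplet matches. With the selection rule in place, the evidence has been numerical [3–6], apart from a tentative replica computation [7]. Simulations of the spherical model found a *pseudo-localized* phase, in which equipartition fails but the participation ratio appears to vanish as $N\to\infty$ [5]. A scaling argument shows that the spherical constraint is marginal on this graph. This led Benedetti and Leuzzi [6] to the smoothed-cubic constraint $\rho=4$, which they studied by Monte Carlo methods.

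Here we address both problems on the comb. We compute the limiting free energy for complex Gaussian couplings and $\rho>2$, and we prove that the marginal case $\rho=2$ condenses.

The rigorous Parisi formulas for multi-species and vector spin glasses [9,10], including the recent non-convex ones [11], assume a fixed number of species or a fixed spin dimension. In the mode-locked model each mode is its own species, and the covariance is a Gowers norm of the whole vector of local overlaps. It is not a function of finitely many prescribed overlaps. It is, however, convex, and its gradients can be covered by polynomially many small balls. We add the modes in random order, enforce the Ghirlanda–Guerra identities at about $(\log N)^2$ test modes, and use the covering to transfer their consequences to almost every mode.

Several ingredients are borrowed:

- the interpolation and cavity schemes [12], and Panchenko's ultrametricity theorem [8];
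- the self-overlap correction, the Hopf–Lax form of the Parisi formula and the use of monotone couplings, due to Mourrat and collaborators [10,13];
- the idea of low-complexity gradients, due to Chatterjee and Dembo [14];
- the limit theory of functions on groups [15].

The paper is organized as follows. Sec. II defines the model and states the results. Sec. III contains the cavity argument for bounded amplitudes, and Sec. IV imposes the global constraint. Sec. V treats condensation. The continuum limit, the control of large amplitudes and the glass transition are in the Appendices.

## II. Mode-locked models with a global constraint

### A. The model

Let $E_N$ be the set of ordered quadruplets of distinct indices in $\{1,\dots,N\}$ with $k_1+k_2=k_3+k_4$. Let $(g_{\mathbf k})$ be independent circular complex Gaussians with $\mathbb E|g_{\mathbf k}|^2=1$. For $a\in\mathbb C^N$ set

$$
H(a)=\frac2N\,\mathrm{Re}\sum_{\mathbf k\in E_N}g_{\mathbf k}\,a_{k_1}a_{k_2}\bar a_{k_3}\bar a_{k_4},
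\qquad
Z_N=\int e^{\beta H(a)}\,\delta\Big(N-\sum_k|a_k|^\rho\Big)\,da .
$$

We write $e(t)=e^{2\pi it}$, $\mathrm{Av}$ for the average over $k$, and $(u,v)=\mathrm{Av}\,u_k\bar v_k$. Products of vectors are entrywise, and $\langle\cdot\rangle$ denotes a Gibbs average.

### B. The order parameters

A *path* is a nonnegative nondecreasing step function of $u\in[0,1)$. Consider a scalar path $h$ equal to $h_j$ on $[m_j,m_{j+1})$, where $0=m_0<\dots<m_{\ell+1}=1$. For a finite measure $\mu$ on $\mathbb C$, and a standard complex Gaussian $g$, define

$$
X_\ell(z)=\log\int e^{2\mathrm{Re}(z\bar a)-h_\ell|a|^2}\mu(da),\qquad
X_{j-1}(z)=\frac1{m_j}\log\mathbb E\,e^{m_jX_j(z+\sqrt{h_j-h_{j-1}}\,g)} .
$$

The free energy of one mode in the hierarchical cavity field is

$$
\psi(\mu,h)=\mathbb E X_0(\sqrt{h_0}\,g).
$$

The order parameters may have both an envelope and a modulation along the comb. Let $\mathcal A$ be the algebra of finite sums

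$$
w(x,k)=\sum_{\theta\in\mathbb R/\mathbb Z}c_\theta(x)\,e(\theta k),\qquad x\in[0,1],\ k\in\mathbb Z,
$$

with $c_\theta$ continuous on $[0,1]$ and zero outside. Let $\mathsf M$ be the mean $\lim_n n^{-1}\sum_{k\le n}\int_0^1dx$. Define

$$
D_0c(x)=\iint c(x_1)c(x_2)\,\overline{c(x_1+x_2-x)}\,dx_1dx_2,\qquad \xi_0(c)=\int_0^1\bar c\,D_0c\,dx,
$$

$$
Dw=\sum_\theta (D_0c_\theta)(x)\,e(\theta k),\qquad \xi(w)=\mathsf M(\bar w\,Dw).
$$

The map $D$ is a triple convolution, so it preserves positivity and the order of nonnegative functions. Put $\mu_{\lambda,y}(da)=e^{-\lambda|a|^\rho+y|a|^2}d^2a$. For an intensity profile $0\le I\in\mathcal A$, a multiplier $\lambda$ and a path $p$ with values in $\mathcal A$, set

$$
\mathcal P(I,\lambda,p)=\lambda+\mathsf M\,\psi\big(\mu_{\lambda,\,4\beta^2DI},\,4\beta^2Dp\big)-3\beta^2\xi(I)+3\beta^2\int_0^1\xi(p(u))\,du. \tag{1}
$$

### C. Results

**Theorem 1.** *For every $\rho>2$ and $\beta>0$, $N^{-1}\log Z_N$ converges in probability and in expectation to*

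$$
f(\beta)=\sup_{I}\ \inf_{\lambda>0,\ p}\ \mathcal P(I,\lambda,p).
$$

*Moreover $f(\beta)\le C_\rho(1+\beta)$.*

The next theorem also holds for real Gaussian couplings, and with the selection rule read modulo $N$. These are the conventions of [5].

**Theorem 2.** *Let $\rho=2$. There are absolute constants $c,C,\eta>0$ such that, for every fixed $\beta>0$, with probability tending to one,*

$$
c\beta N\sqrt{\log N}\le\log Z_N\le C\beta N\sqrt{\log N},
\qquad
\big\langle \mathbf 1\{\max_k|a_k|^2\le\eta N\}\big\rangle\le e^{-c\beta N\sqrt{\log N}} .
$$

*In particular the participation ratio $N^{-2}\sum_k\langle|a_k|^4\rangle$ stays bounded away from zero.*

Let $f_0(\beta)=\sup_I\inf_{\lambda>0}\mathcal P(I,\lambda,0)$ be the paramagnetic value. Let $\nu$ be the uniform law on the unit circle, which corresponds to the phase-only approximation [16].

**Theorem 3.** *(a) If $\rho\ge3$, then $f=f_0$ for all small $\beta$ and $f<f_0$ for all large $\beta$.*

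*(b) For every $\beta>0$,*

$$
\frac1N\mathbb E\log\int e^{\beta H}d\nu^{\otimes N}\longrightarrow\frac{2\beta^2}3+\inf_p\Phi(p),
$$

$$
\Phi(p)=\int_0^1\psi\big(\nu,4\beta^2D_0p(x)\big)dx+3\beta^2\int_0^1\xi_0(p(u))\,du,
$$

*where $p$ ranges over paths of measurable functions $[0,1]\to[0,1]$. There is $\beta_c\in[\sqrt{3/8},\infty)$ such that $\inf\Phi=0$ for $\beta\le\beta_c$. For $\beta>\beta_c$, $\inf\Phi$ is strictly smaller than the infimum over replica symmetric paths, that is, paths constant in $u$.*

### D. The covariance

For $q\in\mathbb C^N$ let

$$
(D_Nq)_k=\frac1{N^2}\sum_{k_1+k_2=k_3+k}q_{k_1}q_{k_2}\bar q_{k_3},\qquad \xi_N(q)=(D_Nq,q).
$$

A superscript $\circ$ restricts the sums to quadruplets of distinct indices. On bounded vectors this changes $D_N$ and $\xi_N$ by $O(1/N)$. We have

$$
\mathbb E\,H(a)H(b)=2N\xi_N^\circ(a\bar b).
$$

Put $\hat q(t)=\mathrm{Av}\,q_ke(-tk/2N)$ for $t\in\mathbb Z/2N\mathbb Z$. Then

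$$
\xi_N(q)=\tfrac12\sum_t|\hat q(t)|^4,\quad
(D_Nq)_k=\tfrac12\sum_t|\hat q(t)|^2\hat q(t)\,e(tk/2N),\quad
\sum_t|\hat q(t)|^2=2\mathrm{Av}|q|^2. \tag{2}
$$

These identities have three consequences. First, $\xi_N$ is convex, so

$$
\xi_N(q)\ge4\,\mathrm{Re}(D_Np,q)-3\xi_N(p),\quad\text{with equality for }p=q. \tag{3}
$$

Second, on bounded vectors,

$$
\|D_Nq-D_Nq'\|_\infty+|\xi_N(q)-\xi_N(q')|\le C\|\hat q-\hat q'\|_\infty. \tag{4}
$$

Third, let $\mathcal G=\{D_Nq:\|q\|_\infty\le1\}$. Discarding the terms with $|\hat q(t)|<\varepsilon$ changes $D_Nq$ by at most $\varepsilon$ and leaves at most $2\varepsilon^{-2}$ terms. Hence

$$
\mathcal G\text{ has an }\varepsilon\text{-net in the supremum norm of size }N^{C(\varepsilon)}. \tag{5}
$$

### E. Standard tools

We use Gaussian concentration and the following facts.

**Corrected Hamiltonians.** For a centered Gaussian process $V$, call $V-\frac12\mathrm{Var}\,V$ its *corrected* version. If the covariance $Q_t$ depends on a parameter, integration by parts gives

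$$
\frac d{dt}\mathbb E\log\int e^{V-\frac12\mathrm{Var}V}=-\frac12\,\mathbb E\langle\partial_tQ_t(a,b)\rangle, \tag{6}
$$

where $a,b$ are independent replicas.

**Cascades** [8, Ch. 2; 10]. Let $(v_\alpha)$ be the Ruelle cascade with parameters $m_1,\dots,m_\ell$, and let $z_\alpha$ be circular Gaussians with $\mathbb E z_\alpha\bar z_{\alpha'}=h_{\alpha\wedge\alpha'}$. Then

$$
\psi(\mu,h)=\mathbb E\log\sum_\alpha v_\alpha\int e^{2\mathrm{Re}(z_\alpha\bar a)-h_\ell|a|^2}\mu(da). \tag{7}
$$

This expression is additive over modes with independent fields. Tilting the cascade by such fields preserves the averaged law $\mathbb P(\alpha\wedge\alpha'=j)=m_{j+1}-m_j$. If $\mu$ is supported in $\{|a|\le K\}$, then

$$
\frac{\partial\psi}{\partial h_j}=-(m_{j+1}-m_j)T_j,\qquad0\le T_0\le\dots\le T_\ell\le K^2, \tag{8}
$$

where the $T_j$ are the second moments of the magnetization martingale. Thus $\psi$ is $K^2$-Lipschitz in $h\in L^1$, and it extends to all bounded nonnegative nondecreasing $h$.

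**Ghirlanda–Guerra identities** [8, Thms. 2.13–2.17]. Let $(Q^{ll'})$ be an exchangeable, real, positive semidefinite array with unit diagonal. Suppose that for all $n,m$ and all continuous functions $\varphi$ of $(Q^{ll'})_{l\ne l'\le n}$,

$$
n\,\mathbb E\,\varphi\,(Q^{1,n+1})^m=\mathbb E\varphi\ \mathbb E(Q^{12})^m+\sum_{l=2}^n\mathbb E\,\varphi\,(Q^{1l})^m. \tag{9}
$$

Then $Q^{12}\ge0$ almost surely. Moreover, the off-diagonal array is the limit in law of the cascade arrays $(h_{\alpha^l\wedge\alpha^{l'}})$, as the path $h$ tends in $L^1$ to the quantile function of $Q^{12}$.

## III. The cavity solution for bounded amplitudes

Fix $K$ and $\beta$. Let $\mu_1,\dots,\mu_N$ be probability measures on $\{|a|\le K\}$. For a path $p$ in $\mathbb R_+^N$ define

$$
F_N=\frac1N\mathbb E\log\int e^{\beta H(a)-\beta^2N\xi_N^\circ(|a|^2)}\prod_k\mu_k(da_k),
$$

$$
\Phi_N(p)=\mathrm{Av}\,\psi\big(\mu_k,4\beta^2(D_Np)_k\big)+3\beta^2\int_0^1\xi_N(p(u))\,du .
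$$

**Proposition 4.** *Uniformly in the $\mu_k$, we have $F_N=\inf_p\Phi_N(p)+o(1)$. The infimum may be restricted to paths with entries at most $K^2$.*

By homogeneity, the same statement holds for finite measures. The rest of this section proves it.

### A. The upper bound

Interpolate linearly in covariance between the corrected $\beta H$ and independent corrected cascade fields with paths $4\beta^2(D_Np)_k$. By (6) and (3), the derivative of the free energy per mode is

$$
-\beta^2\,\mathbb E\big\langle\xi_N^\circ(a\bar b)-4\mathrm{Re}(D_Np_{\alpha\wedge\alpha'},a\bar b)\big\rangle\le3\beta^2\int_0^1\xi_N(p(u))\,du+O(1/N).
$$

Hence $F_N\le\Phi_N(p)+O(1/N)$ for every $p$.

### B. From cavity fields to an overlap path

The next lemma will let us work with each mode's cavity field separately, without knowing their joint law.

**Lemma 5.** *(a) For every path $h$ in $\mathbb R_+^N$ there is a path $p$, constant on the same intervals and with entries in $[0,K^2]$, such that*

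$$
\Phi_N(p)\le\mathrm{Av}\,\psi(\mu_k,h_k)+\int_0^1\big[(p,h)-\beta^2\xi_N(p)\big]du .
$$

*(b) Let $r$ be a bounded random vector in $\mathbb C^N$, and let $h_k$ be the quantile function of $4\beta^2(\mathrm{Re}\,D_Nr)_k^+$. Then*

$$
\inf\Phi_N\le\mathrm{Av}\,\psi(\mu_k,h_k)+3\beta^2\mathbb E\xi_N(r)+4\beta^2K^2\,\mathrm{Av}\,\mathbb E(\mathrm{Re}\,D_Nr)_k^- .
$$

*Proof.* (a) Let $p$ maximize the last integral over the compact convex set $\mathcal C$ of such paths. Integrating (8) along the segment from $h$ to $4\beta^2D_Np$ gives some $T\in\mathcal C$ with

$$
\mathrm{Av}\big[\psi(\mu_k,4\beta^2(D_Np)_k)-\psi(\mu_k,h_k)\big]=\int(T,h-4\beta^2D_Np)\,du .
$$

By optimality of $p$, replacing $T$ by $p$ does not decrease the right side. Since $(p,D_Np)=\xi_N(p)$, the claim follows.

(b) Apply (a) to the path $h(\lfloor nu\rfloor/n)\le h(u)$, whose $L^1$ distance from $h$ is $O(1/n)$. On an enlarged probability space, write $4\beta^2(\mathrm{Re}\,D_Nr)_k^+=h_k(U_k)$ with each $U_k$ uniform. Put $\tilde p_k=p_k(U_k)$. By (3),

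$$
\int(p,h)\,du=4\beta^2\,\mathbb E\big(\tilde p,(\mathrm{Re}\,D_Nr)^+\big)\le\beta^2\mathbb E\xi_N(\tilde p)+3\beta^2\mathbb E\xi_N(r)+4\beta^2K^2\mathrm{Av}\,\mathbb E(\mathrm{Re}\,D_Nr)_k^- .
$$

Among all couplings of the $U_k$, the expectation of a product of nonnegative nondecreasing functions is largest when the $U_k$ coincide. The coefficients of $\xi_N$ are nonnegative, so $\mathbb E\xi_N(\tilde p)\le\int\xi_N(p(u))\,du$. Now let $n\to\infty$. ∎

Taking $h=4\beta^2D_Np'$ in (a) and using (3) gives $\Phi_N(p)\le\Phi_N(p')$. This proves the last sentence of Proposition 4.

### C. Adding the modes in random order

Consider an arbitrary sequence of families $(\mu_k)_{k\le N}$. The probability measures on the disc form a compact metric space. By (5), Hoeffding's inequality and a diagonal argument, there are deterministic multisets $\Lambda$ of $\lceil(\log N)^2\rceil$ modes such that, for every $n$ and every continuous $\varphi$,

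$$
\sup_{w^1,\dots,w^n\in\mathcal G}\Big|\Big(\frac1{|\Lambda|}\sum_{k\in\Lambda}-\frac1N\sum_{k\le N}\Big)\varphi(\mu_k,w^1_k,\dots,w^n_k)\Big|\to0. \tag{10}
$$

Indeed, a uniform random sample has this property with high probability.

Let $S$ contain each mode independently with probability $s\in(0,1]$. Define

$$
R_k(a,b)=K^{-6}\big(D_N(a\bar b\,\mathbf 1_S)\big)_k .
$$

Each $R_k$ is a Hermitian positive semidefinite kernel, and the vector $(R_k(a,b))_k$ belongs to $\mathcal G$. For $\gamma=(j,n,m)$ with $j\in\Lambda$ and $1\le n,m\le\log N$, let $V_\gamma$ be independent Gaussian processes with covariances $Q_\gamma=(\mathrm{Re}\,R_j^n)^m$.

Let $t=N^{3/4}$, and let the $\omega_\gamma$ be independent and uniform on $[1,2]$. Let $Z_{S,s}$ be the partition function, with reference measure $\prod\mu_k$, of the corrected version of

$$
\beta s^{-3/2}H(a\mathbf 1_S)+\sqrt t\sum_\gamma\omega_\gamma V_\gamma(a).
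$$

Put $\phi_N(s)=N^{-1}\mathbb E\log Z_{S,s}$. The perturbation has variance $o(N)$. Therefore, by (6) and Jensen's inequality,

$$
\phi_N(1)=F_N+o(1),\qquad\phi_N(s)\ge-\beta^2K^8s-o(1). \tag{11}
$$

Adding a mode $k\notin S$ changes each $R_j$ by $O(1/N)$. It thus changes the covariance of the perturbation by $O(t(\log N)^6/N)=o(1)$. By multilinearity, it adds

$$
2\kappa\,\mathrm{Re}\big(R_k(a,b)\,\bar a_kb_k\big)+O(1/N),\qquad\kappa=4\beta^2K^6s^{-3},
$$

to the covariance of the main term. By (6), the expected increment of $\log Z_{S,s}$ given $S$ and $\omega$ is $\Psi_k(S)+o(1)$, where

$$
\Psi_k(S)=\mathbb E\log\Big\langle\int e^{2\mathrm{Re}(z(b)\bar a)-\kappa R_k(b,b)|a|^2}\mu_k(da)\Big\rangle. \tag{12}
$$

Here $b$ is sampled from the Gibbs measure of $Z_{S,s}$, and $z$ is an independent circular Gaussian process with covariance $\kappa R_k$. We use (12) as a definition also for $k\in S$.

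Now differentiate both the law of $S$ and the factor $s^{-3/2}$. With $r=a\bar b\,\mathbf 1_S/s$, we obtain for $s<1$

$$
\phi_N'(s)=\mathbb E\,\mathrm{Av}\,\frac{\mathbf 1_{k\notin S}}{1-s}\Psi_k(S)+3\beta^2\mathbb E\langle\xi_N(r)\rangle+o(1). \tag{13}
$$

The same estimates show that $\phi_N'$ is bounded on $[\varepsilon,1)$, uniformly in $N$.

### D. The cavity field of a typical mode

Fix $s\in(0,1)$.

*Continuity.* Let $\tau$ be a standard complex Gaussian, treated as an extra thermal variable, and put $\tilde z=z+\sqrt{\kappa(1-R_k(b,b))}\,\tau$. The Gibbs average in (12) equals $\langle\chi(\tilde z)\rangle$, where

$$
\chi(z)=\int e^{2\mathrm{Re}(z\bar a)-\kappa|a|^2}\mu_k(da).
$$

The field $\tilde z$ has constant variance, and $|\log\chi(z)|\le2K|z|+\kappa K^2$. Clip $\chi$ to $[1/L,L]$. By the Jensen and Cauchy–Schwarz inequalities, this costs an error that vanishes uniformly as $L\to\infty$. Next approximate the logarithm by a polynomial on $[1/L,L]$. For each $\varepsilon$ we obtain $n$ and a continuous $\varphi$ such that

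$$
\big|\Psi_k(S)-\mathbb E\big[\big\langle\varphi\big(\mu_k,(R_k^{ll'})_{l\ne l'\le n}\big)\big\rangle\,\big|\,S,\omega\big]\big|\le\varepsilon, \tag{14}
$$

where $l,l'$ label replicas. This approximation is valid for every random measure and every such kernel bounded by one.

By (14), (5) and Hoeffding's inequality for $S$, the weight $\mathbf 1_{k\notin S}/(1-s)$ in (13) may be replaced by $1$, at a cost $o(1)$.

For fixed $\omega$, let $\mathcal L_k$ be the law of the off-diagonal array $(R_k^{ll'})$, averaged over $S$ and the Gaussian disorder. By (14), $\mathbb E_S\Psi_k(S)=\Psi(\mu_k,\mathcal L_k)$, where $\Psi$ extends continuously to the compact closure of all such pairs. On that closure define the continuous function

$$
\Delta(\mu,\mathcal L)=|\Psi(\mu,\mathcal L)-\psi(\mu,h_{\mathcal L})|+\mathbb E_{\mathcal L}\big|R^{12}-(\mathrm{Re}\,R^{12})^+\big|,
$$

where $h_{\mathcal L}$ is the quantile function of $\kappa(\mathrm{Re}\,R^{12})^+$.

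Suppose that every array $\mathrm{Re}\,R^n$, with its diagonal raised to one, satisfies (9). Then $\mathrm{Re}\,(R^{12})^n\ge0$ for all $n$, which forces $R^{12}$ to be real and nonnegative. The array $R$ is therefore a limit of cascade arrays. By (7) and continuity, $\Delta(\mu,\mathcal L)=0$.

*The test modes.* We check that (9) holds asymptotically at the modes of $\Lambda$. Up to a deterministic factor in the partition function, the correction of $V_\gamma$ is produced by using

$$
\tilde V=V_\gamma(a)+\sqrt{1-Q_\gamma(a,a)}\,\tau
$$

instead, with a standard real Gaussian thermal variable $\tau$. Integration by parts in $V_\gamma$ and $\tau$ gives, for a function $\varphi$ of $n$ replicas of $a$,

$$
\mathbb E\langle\varphi\tilde V^1\rangle=\omega_\gamma\sqrt t\ \mathbb E\Big\langle\varphi\Big(1+\sum_{l=2}^nQ_\gamma^{1l}-nQ_\gamma^{1,n+1}\Big)\Big\rangle. \tag{15}
$$

The resulting log-partition function $W$ is convex in $\omega_\gamma$, and $0\le\mathbb EW'\le2\omega_\gamma t$. It has $\mathbb E|W-\mathbb EW|=O(\sqrt N)$, by Gaussian concentration and the Efron–Stein inequality in $S$.

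The bound on $\mathbb EW'$ gives $\int_1^2\mathbb EW''\,d\omega_\gamma\le4t$. Comparing $W'$ with difference quotients of step $N^{-1/8}$ gives $\int_1^2\mathbb E|W'-\mathbb EW'|\,d\omega_\gamma=O(N^{5/8})$. Since $W'=\sqrt t\langle\tilde V\rangle$ and $W''=t\langle(\tilde V-\langle\tilde V\rangle)^2\rangle$, these bounds imply

$$
\int_1^2\mathbb E\big\langle|\tilde V-\mathbb E\langle\tilde V\rangle|\big\rangle\,d\omega_\gamma=O(N^{1/4}).
$$

By (15), each identity (9) holds for $\mathrm{Re}\,R_j^n$ with mean error $O(N^{-1/8})$, uniformly in $j\in\Lambda$. Compactness now gives

$$
\max_{j\in\Lambda}\mathbb E_\omega\Delta(\mu_j,\mathcal L_j)\to0. \tag{16}
$$

*Transfer to the other modes.* By the Stone–Weierstrass theorem, $\Delta$ is a uniform limit of linear combinations of functions

$$
\varphi_0(\mu)\prod_i\mathbb E_{\mathcal L}\varphi_i,
$$

where each $\varphi_i$ is a continuous function of a finite subarray. Write the product using independent copies of the disorder and the replicas. Its value at mode $k$ becomes $\mathbb E\varphi(\mu_k,w_k^1,\dots,w_k^n)$, for random $w^i\in\mathcal G$ whose joint law does not depend on $k$. Thus (10) and (16) imply

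$$
\mathbb E_\omega\mathrm{Av}\,\Delta(\mu_k,\mathcal L_k)\to0 .
$$

Insert this into (13) and apply Lemma 5(b) for each $\omega$. We obtain $\phi_N'(s)\ge\inf\Phi_N-o(1)$ for every $s\in(0,1)$. Integrate over $[\varepsilon,1]$ using Fatou's lemma, apply (11), and let $\varepsilon\to0$. This gives $F_N\ge\inf\Phi_N-o(1)$ and proves Proposition 4. ∎

## IV. The free energy with the global constraint

### A. The intensity profile and the multiplier

Let

$$
B_K=\Big\{a:\ \max_k|a_k|\le K,\ \sum_k|a_k|^\rho\le N\Big\},\qquad F_N^K=\frac1N\mathbb E\log\int_{B_K}e^{\beta H}da .
$$

Let $\mathcal P^K$ be the functional (1) with $\mu_{\lambda,y}$ restricted to $\{|a|\le K\}$. Let $\mathcal P_N^K$ be its discrete version, with $\mathrm{Av},D_N,\xi_N$ in place of $\mathsf M,D,\xi$.

**Lemma 6.** *For fixed $K$,*

$$
F_N^K=\sup_{I\in[0,K^2]^N}\ \inf_{\lambda\ge0,\,p}\mathcal P_N^K(I,\lambda,p)+o(1).
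$$

*The infimum may be restricted to $p\le K^2$ and to a bounded range of $\lambda$ independent of $N$.*

*Proof.* By (3),

$$
\beta^2\xi_N(|a|^2)=\max_I\big[(y,|a|^2)-3\beta^2\xi_N(I)\big],\qquad y=4\beta^2D_NI .
$$

By (5), polynomially many $I$ suffice up to an error $\varepsilon$. Gaussian concentration then gives

$$
F_N^K=\sup_I\big[G_N(y)-3\beta^2\xi_N(I)\big]+o(1),
$$

$$
G_N(y)=\frac1N\mathbb E\log\int_{B_K}e^{\beta H-\beta^2N\xi_N^\circ(|a|^2)+\sum_k y_k|a_k|^2}da .
$$

Consider any sequence of such $y$. Let $u_N(\lambda)$ be the same free energy with the global constraint replaced by the weight $e^{-\lambda\sum|a_k|^\rho}$. Clearly $G_N(y)\le\lambda+u_N(\lambda)$ for $\lambda\ge0$.

Along a subsequence, $u_N$ converges to a convex function $u$. By Proposition 4, $u_N=\inf_p\Phi_N+o(1)$. By (7), every $\Phi_N(p)$ has second derivative in $\lambda$ at most $K^{2\rho}$. Hence $u$ is also semiconcave, and therefore differentiable. Chernoff's bound and Gaussian concentration show that, under the Gibbs measure at $\lambda$, $\mathrm{Av}|a|^\rho$ concentrates at $-u'(\lambda)$.

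For $0<\varepsilon<1/2$, let $\lambda_*$ minimize $(1-\varepsilon)\lambda+u(\lambda)$ on $[0,\infty)$. By (8), both $u$ and $\inf_p\Phi_N$ are at least $-C\log(2+\lambda)$. Thus $\lambda_*$ is bounded, as is the relevant range of $\lambda$ in the statement.

We have $-u'(\lambda_*)\le1-\varepsilon$, with equality if $\lambda_*>0$. Typical configurations at $\lambda_*$ therefore lie in $B_K$, and

$$
\liminf G_N(y)\ge(1-\varepsilon)\lambda_*+u(\lambda_*).
$$

Letting $\varepsilon\to0$ gives $G_N(y)=\inf_{\lambda\ge0}[\lambda+u_N(\lambda)]+o(1)$, as required. ∎

### B. The continuum limit and the removal of the cutoff

The following two lemmas are proved in Appendices A and B.

**Lemma 7.** *$F_N^K$ converges to*

$$
f_K=\sup_{0\le I\le K^2}\ \inf_{\lambda\ge0,\,p}\mathcal P^K(I,\lambda,p),
$$

*where $I$ and $p$ take values in $\mathcal A$. The value is unchanged if one requires $p\le K^2$.*

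**Lemma 8.** *For $\rho>2$, we have $\mathbb E\sup_{B_\infty}|H|\le C_\rho N$, and $\limsup_N(F_N^\infty-F_N^K)\to0$ as $K\to\infty$.*

*Proof of Theorem 1.* The two lemmas give $F_N^\infty\to\lim_Kf_K\le C_\rho(1+\beta)$. Since $\mathcal P^K\le\mathcal P$, we have $f_K\le f$.

For the converse, fix $I$ and $\varepsilon>0$. Let $\mu=\mu_{\lambda,y}$, and let $\mu^K$ be its restriction to $\{|a|\le K\}$. In (7), the contribution of $\{|a|>K\}$ has mean $\mu(|a|>K)$. By the symmetry $a\mapsto-a$, the remaining contribution is at least $\int_{|a|\le1}e^{-h_\ell|a|^2}d\mu$.

If $\lambda\ge\varepsilon$, $0\le y\le Y$ and $h_\ell\le4\beta^2K^6$, Jensen's inequality therefore gives

$$
\psi(\mu,h)-\psi(\mu^K,h)\le C(1+K^6)\int_{|a|>K}e^{-\varepsilon(|a|^\rho-1)+Y|a|^2}d^2a .
$$

The right side tends to zero as $K\to\infty$, because $\rho>2$. Consequently, uniformly in $\lambda\ge0$ and $p\le K^2$,

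$$
\mathcal P^K(I,\lambda,p)\ge\mathcal P^K(I,\lambda+\varepsilon,p)-\varepsilon\ge\mathcal P(I,\lambda+\varepsilon,p)-\varepsilon-o_K(1).
$$

Hence $\lim_Kf_K=f$.

It remains to pass from the ball to its boundary. By homogeneity,

$$
\int_{B_\infty}e^{\beta H}da=N\int_0^1\tau^{2N/\rho-1}Z_N(\beta\tau^{4/\rho})\,d\tau .
$$

The function $Z_N(\beta)$ is convex, and $Z_N'(0)=0$ by phase invariance, so it is nondecreasing on $[0,\infty)$. For $\beta'<\beta$, the displayed integral thus lies between constant multiples of $Z_N(\beta')$ and $Z_N(\beta)$. Since $f$ is finite and convex, it is continuous, and so $N^{-1}\mathbb E\log Z_N\to f$.

Finally, on the constraint surface,

$$
\mathrm{Var}\,H(a)\le2N^{-2}\|a\|_2^6\|a\|_\infty^2\le2N^{1+2/\rho}=o(N^2).
$$

Gaussian concentration gives convergence in probability. ∎

## V. Condensation under the spherical constraint

The order $N\sqrt{\log N}$ of the maximum of $H$ is in line with general bounds on Gaussian tensors [17]. For condensation we also need to show that delocalized configurations fall short of this maximum. We do so by extending van Handel's comparison for matrices with a positive semidefinite variance profile [18].

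### A. Comparison with a linear field

**Lemma 9.** *Let $g_1,\dots,g_N$ be independent standard complex Gaussians. For every compact $B\subset\mathbb C^N$,*

$$
\mathbb E\sup_BH\le4\,\mathbb E\sup_{a\in B}\mathrm{Re}\sum_k\bar g_ka_k\sqrt{(D_N|a|^2)_k}.
$$

*Proof.* Add independent couplings for the quadruplets with repeated indices. This can only increase the expected supremum, and it makes the covariance $2N\xi_N(a\bar b)$.

Put $I=|a|^2$, $J=|b|^2$, $q=a\bar b$, $A=\sqrt{D_NI}$ and $A'=\sqrt{D_NJ}$. The Cauchy–Schwarz inequality gives $D_N|q|\le AA'$. By convexity,

$$
\xi_N(I)+\xi_N(J)-2\xi_N(|q|)\le4\mathrm{Av}\big[A^2(I-|q|)+A'^2(J-|q|)\big]\le4\mathrm{Av}\big[A^2I+A'^2J-2AA'|q|\big],
$$

$$
2\xi_N(|q|)-2\xi_N(q)\le8\,\mathrm{Av}\big[AA'(|q|-\mathrm{Re}\,q)\big].
$$

Adding these inequalities bounds the variance of the increment between $a$ and $b$ by $8\sum_k|a_kA_k-b_kA_k'|^2$. This is the variance of the increment of the comparison process. The Sudakov–Fernique inequality concludes the proof. ∎

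### B. Proof of Theorem 2

For $a$ on the sphere, let $k_1,k_2,k_3$ be independent with law $\pi_k=|a_k|^2/N$. Put $\gamma_k=|g_k|^2$, extended by zero outside $\{1,\dots,N\}$. By Cauchy–Schwarz, the comparison process in Lemma 9 is at most

$$
4N\big(\mathbb E_\pi\gamma_{k_1+k_2-k_3}\big)^{1/2}.
$$

Since $\mathbb E\max\gamma_k\le1+\log N$, Gaussian concentration gives $\sup|H|\le5N\sqrt{\log N}$ with high probability.

Now suppose that $\max\pi_k\le\eta$. Take $n$ independent copies $u_i$ of $k_1$ and $n$ independent copies $v_j$ of $k_2-k_3$. The $n^2$ sums $u_i+v_j$ are distinct except with probability $n^4\eta$. Therefore

$$
\mathbb E_\pi\gamma_{k_1+k_2-k_3}\le\max_{u,v}\frac1{n^2}\sum_{i,j}\gamma_{u_i+v_j}+n^4\eta\max_k\gamma_k,
$$

where the first maximum is over the at most $(2N)^{2n}$ choices with distinct sums. Because $\mathbb Ee^{\gamma_k/2}\le2$, the right side has expectation at most

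$$
2+\frac{4\log(2N)}n+n^4\eta(1+\log N).
$$

Choose $n$ large and then $\eta$ small. With high probability,

$$
\sup_{\max|a_k|^2\le\eta N}H(a)\le\tfrac12N\sqrt{\log N}. \tag{17}
$$

Next consider the matching sets of four modes in $\{1,\dots,\lfloor N/2\rfloor\}$. There are of order $N^3$ of them. Each has an effective coupling made of eight independent Gaussians, and different sets have independent couplings. The largest has modulus $(1+o(1))\sqrt{24\log N}$. Put intensity $N/4$ on each of its modes and choose the phases optimally. This gives

$$
\max H\ge\big(\sqrt{3/8}-o(1)\big)N\sqrt{\log N}.
$$

On a great circle, $H$ is a trigonometric polynomial of degree four. By Bernstein's inequality, $H\ge\max H-4\varepsilon\sup|H|$ on the cap of angular radius $\varepsilon$ around a maximizer. This cap has relative volume at least $(c\varepsilon)^{2N}$. Hence

$$
\log Z_N=\beta\max H+o(N\sqrt{\log N}).
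$$

Since $\sqrt{3/8}>1/2$, comparison with (17) proves the theorem.

For the periodic selection rule, the same proof applies with indices and Fourier transform in $\mathbb Z/N\mathbb Z$. With real couplings $\sqrt2\,\mathrm{Re}\,g_{\mathbf k}$, the Hamiltonian is $(H(a)+H(\bar a))/\sqrt2$. Both the upper bounds and the largest effective coupling are then multiplied by $\sqrt2$. ∎

## VI. Conclusions

For the mode-locked model on a comb with Gaussian couplings, we have shown the following.

- For complex couplings and $\rho>2$, hierarchical Gaussian cavity fields give the exact free energy at every temperature.
- For complex couplings and $\rho\ge3$, which includes the smoothed-cubic constraint, the paramagnetic solution is exact at high temperature and fails at low temperature.
- For $\rho=2$, the power condenses at every fixed temperature. The energy gain grows only as $\sqrt{\log N}$, which is consistent with its absence from simulations with about a hundred modes.

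Some questions remain open. We have not determined the number of steps of replica symmetry breaking. We also do not know whether the supremum in Theorem 1 can be restricted to unmodulated profiles. Theorems 1 and 3 do not cover the real couplings and random frequencies simulated in [6].

## Appendix A: The continuum limit

We prove Lemma 7 along an arbitrary nonprincipal ultrafilter $\mathcal U$, which suffices. All limits in $N$ below are along $\mathcal U$.

Let $\Gamma$ be the group of sequences $\theta_N\in\mathbb R/\mathbb Z$, modulo those whose distance from zero is $o(1/N)$. It is divisible, and its torsion subgroup is $\mathbb Q/\mathbb Z$. The sequences $\sigma/N$, for $\sigma\in\mathbb R$, form a divisible subgroup isomorphic to $\mathbb R$, which therefore has a complement.

This complement is divisible, has torsion $\mathbb Q/\mathbb Z$, and has the cardinality of the continuum. By the structure theorem for divisible groups, it is isomorphic to $\mathbb R/\mathbb Z$. Choose such an isomorphism, with representatives $\theta\mapsto\tau_N(\theta)$. For $\theta\ne0$, the distance of $\tau_N(\theta)$ from zero, multiplied by $N$, tends to infinity.

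Associate with $w\in\mathcal A$ the vector

$$
w^N_k=\sum_\theta c_\theta(k/N)\,e(\tau_N(\theta)k).
$$

This map respects products and conjugation up to a uniform $o(1)$. Sums of a fixed piecewise continuous envelope against $e(\tau_N(\theta)k)$ are $o(N)$ for $\theta\ne0$, uniformly over translations of the envelope. Therefore

$$
\mathrm{Av}\,w^N\to\mathsf Mw,\qquad\|D_Nw^N-(Dw)^N\|_\infty\to0 .
$$

In particular, joint empirical laws converge, since their moments do.

If some elements of $\mathcal A$ are real, ordered and bounded, the corresponding vectors have these properties after a change of size $o(1)$ in $\mathrm{Av}|\cdot|$. One takes real parts, running maxima and truncations. With this convention,

$$
\mathcal P_N^K(I^N,\lambda,p^N)\to\mathcal P^K(I,\lambda,p). \tag{A1}
$$

We also need a converse approximation. Let $X=[0,1]\times b\mathbb Z$, where $b\mathbb Z$ is the Bohr compactification. Then $\mathcal A$ is dense in $C(X)$, and $\mathsf M$ is the product of Lebesgue and Haar measure.

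Let $v_N$ be a bounded sequence of vectors. The functional $w\mapsto\lim(v_N,w^N)$ is bounded by $C\,\mathsf M|w|$, so it is represented by some $v\in L^\infty(X)$. The map $(v_N)\mapsto v$ preserves order and constants.

Every sequence of frequencies has the form $\sigma/N+\tau_N(\theta)+o(1/N)$. Its character is thus uniformly approximated by the vector associated with $e(\sigma x)e(\theta k)$. It follows that

$$
\lim\|\widehat{v_N}-\widehat{w^N}\|_\infty\le\mathsf M|v-w|\qquad(w\in\mathcal A). \tag{A2}
$$

A finite ordered family in $L^\infty(X)$ with values in $[0,K^2]$ can be approximated in $L^1$ by such a family in $\mathcal A$. To see this, approximate by continuous functions, restore the order, make the inequalities strict, and then approximate uniformly.

For the upper bound, take nearly optimal profiles $I_N$ in Lemma 6. Approximate them in the sense of (A2) by some $I\in\mathcal A$ with $0\le I\le K^2$. By (4), this changes $\mathcal P_N^K$ by an arbitrarily small amount, uniformly in $\lambda$ and $p$. By (A1),

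$$
\lim F_N^K\le\sup_I\inf_{\lambda,p}\mathcal P^K(I,\lambda,p).
$$

For the lower bound, fix $I$ and take nearly optimal $(\lambda_N,p_N)$ for $I^N$, with $\lambda_N$ bounded and $p_N\le K^2$. Replacing $p_N(u)$ by $p_N(\lfloor nu\rfloor/n)$ costs $O(1/n)$, by monotonicity and (8). Approximate its $n$ values using (A2), and let $\lambda=\lim\lambda_N$. Then (4) and (A1) give

$$
\lim F_N^K\ge\inf_{\lambda,\ p\le K^2}\mathcal P^K(I,\lambda,p).
$$

The two bounds prove both assertions of Lemma 7. ∎

## Appendix B: Large amplitudes

We prove Lemma 8 by a dyadic decomposition, as in the universality argument of [19]. Write $H(a)=\mathrm{Re}\,\mathcal T(a,a,a,a)$, with $\mathcal T$ the natural real-multilinear form.

Let $\mathcal V_j$ be the set of vectors with at most $n_j=N2^{-\rho j}$ nonzero entries, all of modulus at most $2^{j+1}$. It lies in the convex hull of at most $e^{C(1+j)n_j}$ vectors with equally small supports and entries $2^{j+1}(\pm1\pm i)$.

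Three indices of a quadruplet determine the fourth. Thus, with $j_*=\min j_i$, the variance of $\mathcal T$ on four such vectors is at most $CN^{-2}n_{j_*}^{-1}\prod_i4^{j_i}n_{j_i}$. The Gaussian maximal inequality gives

$$
\mathbb E\sup_{\mathcal V_{j_1}\times\dots\times\mathcal V_{j_4}}|\mathcal T|\le CN\sqrt{1+j_*}\ \prod_{i=1}^42^{-(\rho/2-1)j_i}.
$$

Every $a\in B_\infty$ is a sum of one vector from each $\mathcal V_j$, $j\ge0$. If $|S|\le n_J$, then $a\mathbf 1_S$ is such a sum over $j\ge J$. Hence

$$
\Xi_J=\sup_{a\in B_\infty,\ |S|\le n_J}|H(a)-H(a\mathbf 1_{S^c})|\quad\text{satisfies}\quad\mathbb E\,\Xi_J\le C_\rho N2^{-(\rho/2-1)J}.
$$

The case $J=0$ gives the first assertion.

Let $K=2^J$ and $\delta=K^{-\rho}$. For $a\in B_\infty$, the set $S=\{k:|a_k|>K\}$ has at most $\delta N$ elements. Replacing the amplitudes in $S$ by arbitrary points of the unit disc produces a point of $B_K$ and changes $H$ by at most $2\Xi_J$. Also,

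$$
\mathrm{Vol}\Big\{v\in\mathbb C^S:\sum|v_k|^\rho\le N\Big\}\le e^{\delta N}\big(C\delta^{-2/\rho}\big)^{|S|}.
$$

Summing over $S$ gives

$$
0\le F_N^\infty-F_N^K\le2\beta\,\mathbb E\,\Xi_J/N+C\delta\log(e/\delta).
$$

The right side tends to zero as $J\to\infty$. ∎

## Appendix C: The glass transition

### 1. A second moment bound

Let $\nu_k$ be probability measures on a fixed disc. Suppose that, for independent $a,b\sim\nu_k$,

$$
\mathbb E\,e^{\mathrm{Re}(ta\bar b)}\le e^{C_0|t|^2}\qquad(|t|\le8).
$$

Let $A\subset\{\mathrm{Av}|a|^3\le1\}$ have $\prod\nu_k$-probability bounded below, and put

$$
W=\int_Ae^{\beta H-\beta^2N\xi_N^\circ(|a|^2)}\prod_k d\nu_k .
$$

We claim that $\mathbb E\log W=o(N)$ if $\beta\le1$ and $32C_0\beta^2\le3$.

If $r=a\bar b$ with $a,b\in A$, then $\mathrm{Av}|r|^{3/2}\le1$. Hölder's inequality gives $|D_Nr|\le1$ and $|\hat r|\le1$, and then (2) gives $\mathrm{Av}|D_Nr|^2\le\xi_N(r)$. Linearizing by (3) over a net of such $r$, we obtain

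$$
\mathbb EW^2=\iint_{A^2}e^{2\beta^2N\xi_N^\circ(a\bar b)}\le e^{o(N)}\sup_re^{N(64C_0\beta^4-6\beta^2)\xi_N(r)}\le e^{o(N)}.
$$

The Paley–Zygmund inequality and Gaussian concentration prove the claim.

### 2. Proof of Theorem 3(a)

Put $F_{N,\mathrm{ann}}^K=N^{-1}\log\int_{B_K}e^{\beta^2N\xi_N(|a|^2)}da$. Repeat the proofs of Lemmas 6 and 7 and the cutoff estimate of Sec. IV B, with the corrected Hamiltonian replaced by zero and with $p=0$. They give $\lim_K\lim_NF_{N,\mathrm{ann}}^K=f_0$.

In the linearization by (3), it suffices to use profiles $I=|a|^2$ with $a\in B_K$. Take a nearly optimal one. As $\rho\ge3$, it satisfies $0\le y=4\beta^2D_NI\le4\beta^2$.

Let $\nu_k$ be the normalization of $\mu^K_{\lambda,y_k}$, with $\lambda$ chosen so that $\mathrm{Av}|a|^\rho$ has mean one. For $\beta\le1$ and large $K$, this $\lambda$ lies in a compact subset of $(0,\infty)$ depending only on $\rho$. Rotation invariance and $\rho>2$ then provide a constant $C_0$ depending only on $\rho$.

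The shell $A=\{N-N^{2/3}\le\sum|a_k|^\rho\le N\}$ has probability tending to $1/2$, by the central limit theorem. For small $\beta$, the second moment bound and (3) give

$$
F_N^K\ge\lambda+\mathrm{Av}\log\mu^K_{\lambda,y_k}(\mathbb C)-3\beta^2\xi_N(I)-o(1)\ge F_{N,\mathrm{ann}}^K-o(1).
$$

Hence $f\ge f_0$, and the opposite inequality is immediate.

For large $\beta$, take $I=1/2$ and keep only the region $1/2\le|a|^2\le1$ in the single-mode integral. Since $\xi(1)=2/3$, this gives $f_0\ge\log(\pi/2)+\beta^2/24$. On the other hand, $f\le C_\rho(1+\beta)$. ∎

### 3. Proof of Theorem 3(b)

Proposition 4 and the argument of Appendix A give the stated limit, with the infimum taken over paths in $\mathcal A$. We remove the modulation by slicing, in the spirit of the comparison in [20].

Let $p$ be a path in $\mathcal A$ and put $h=4\beta^2Dp$. Lemma 5(a) holds on $[0,1]$ with the same proof, the maximizer now existing by weak compactness in $L^2$. Apply it to each slice $h_\vartheta=h(\cdot,\vartheta)$, $\vartheta\in b\mathbb Z$. Up to an arbitrarily small error, the resulting paths $r_\vartheta$ can be chosen as a simple function of $\vartheta$.

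Hölder's inequality for the Fourier transform in $x$, followed by the arithmetic–geometric mean inequality, gives $\xi(r)\le\int\xi_0(r_\vartheta)\,d\vartheta$. Averaging over $\vartheta$ and using convexity,

$$
\inf\Phi\le\mathsf M\psi(\nu,h)+\int\big[\mathsf M(rh)-\beta^2\xi(r)\big]du\le\mathsf M\psi(\nu,h)+3\beta^2\int\xi(p)\,du .
$$

Thus unmodulated paths suffice. The continuum version of Lemma 5(a) also shows that the bound $p\le1$ does not affect the infimum.

By (6), $\inf\Phi$ is continuous and nonincreasing in $\beta$. The second moment bound, with $C_0=1/4$, shows that it vanishes for $\beta^2\le3/8$. It is negative for large $\beta$, by Lemma 8. This defines $\beta_c$.

Let $\beta>\beta_c$, and suppose that constant paths $q_n$ satisfy $\Phi(q_n)\to\inf\Phi<0$. By (8) and Hölder's inequality, $\Phi(q)\ge-C\xi_0(q)^{3/4}$. Hence $\xi_0(q_n)$ is bounded away from zero. Put

$$
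h=4\beta^2D_0q_n,\qquad X(z)=\log\int e^{2\mathrm{Re}(z\bar a)}\nu(da),\qquad T=\tfrac14\,\mathbb E|\nabla X(\sqrt h\,g)|^2 .
$$

The functions $t\mapsto\Phi(tq_n)$ have uniformly bounded second derivatives near $t=1$. Their first derivatives at $t=1$ must therefore tend to zero, which by (8) means

$$
\int_0^1hT\,dx=4\beta^2\xi_0(q_n)+o(1).
$$

Since $X$ is even, its Hermite expansion has no linear term. The Gaussian Poincaré inequality thus improves by a factor of two, and gives $\mathrm{Var}\,X(\sqrt h\,g)\le hT$.

Consider the one-step path $q_n\mathbf 1_{u\ge m}$. Uniformly in $n$,

$$
\begin{aligned}
\Phi(q_n\mathbf 1_{u\ge m})-\Phi(q_n)&=m\Big[\tfrac12\int_0^1\mathrm{Var}\,X\,dx-3\beta^2\xi_0(q_n)\Big]+O(m^2)\\
&\le-m\big[\beta^2\xi_0(q_n)-o(1)\big]+O(m^2).
\end{aligned}
$$

For a small fixed $m$, this contradicts $\Phi(q_n)\to\inf\Phi$. ∎
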